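\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Expect}{\mathsf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\WADD}{\textnormal{WADD}}
\newcommand{\CADD}{\textnormal{CADD}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Robust Quickest Change Detection in Non-Stationary Processes without an Information Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust quickest change detection is studied for independent non-stationary observations whose least favorable laws have no uniform Kullback--Leibler rate. Existing minimax theory requires such a rate, yet it fails to exist as soon as the signal strength fluctuates at random. A CUSUM algorithm is proposed in which every candidate change point has its own threshold. Under boundedness conditions alone, the algorithm is shown to be within an additive constant of the minimax delay, for both Lorden's and Pollak's criteria. If the least favorable laws depend on the change point, the gap is $O(\log|\log\alpha|)$, where $1/\alpha$ is the mean time to a false alarm. The minimax delay is then evaluated when the laws are drawn independently over time and revealed to the detector. If $I$ is the divergence of one observation, the delay is almost surely $|\log\alpha|/I_*-c\,|\log\alpha|^{1/2}+O(|\log\alpha|^{1/3})$, where $I_*=-\log\EE e^{-I}$ and $c$ is explicit. The average divergence therefore gives the wrong first-order term. Under Rayleigh fading with average divergence $\bar I$, the correct constant is $\log(1+\bar I)$, and the usual CUSUM has infinite worst-case delay. The results are extended to multi-stream data with an unknown set of affected streams.
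\end{abstract}

\section{Introduction}

The central formula of quickest change detection (QCD) states that the smallest worst-case delay compatible with a mean time $1/\alpha$ to a false alarm is asymptotic to $|\log\alpha|/I$. Here $I$ is the Kullback--Leibler (KL) divergence between the post- and pre-change densities. Lorden \cite{lorden} proved this for independent and identically distributed (i.i.d.) data. Lai \cite{lai} extended it to processes that accumulate information at the same rate $I$ wherever the change occurs.

Hou, Bidkhori and Banerjee \cite{hbb} considered independent streams whose laws vary with time and are known only to lie in given classes. Their approach is to design a cumulative sum (CUSUM) rule for a pair of least favorable laws (LFLs), and to deduce its robust optimality from its optimality under those LFLs. The LFLs are themselves non-stationary, and this second property is verified through Lai's condition. That covers i.i.d., periodic and certain growing LFLs.

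In the applications that motivate the problem, the information available at a given time is usually irregular.
\begin{enumerate}
\item[(1)] In public health monitoring, the divergence of a daily count is proportional to its baseline. The baseline follows the number of people tested, and on some days nothing is reported.
\item[(2)] In sensing, the divergence of a measurement is proportional to the power gain of the channel, which fades.
\end{enumerate}
A long record of either kind contains long weak stretches and long strong ones, so no uniform rate exists. The existing theory then identifies neither the minimax delay nor an optimal rule.

This paper supplies both. Its contributions are the following.
\begin{enumerate}
\item We define an \emph{equalized CUSUM} and prove a finite-sample converse in terms of its thresholds. No rate, moment or boundedness condition is needed (Theorem~\ref{thm:finite}).
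\item Under boundedness conditions that allow arbitrary time variation, the rule is minimax up to an additive constant. The gap is $O(\log|\log\alpha|)$ when the LFLs depend on the change point (Theorem~\ref{thm:opt}). This holds for Lorden's criterion and for Pollak's, which was set aside in \cite{hbb}. An explicit formula replaces $|\log\alpha|/I$ (Corollary~\ref{cor:formula}).
\item In an i.i.d.\ random environment we find the first two terms of the minimax delay (Theorem~\ref{thm:random}). The first is governed by $-\log\EE e^{-I}$ in place of $\EE I$. The second is negative and has order $|\log\alpha|^{1/2}$. It has no counterpart in the classical theory.
\item One multi-stream rule attains these expansions for all sets of affected streams at once (Theorem~\ref{thm:multi}). The information numbers of the streams need not add.
\end{enumerate}

\subsection{Related Works on QCD with Time-Varying Information}

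For i.i.d.\ data, Page's CUSUM \cite{page} is exactly optimal for Lorden's criterion \cite{mous}, and Pollak \cite{pollak} solved the problem for his criterion up to $o(1)$. Optimality up to a constant for several i.i.d.\ streams is due to Fellouris and Sokolov \cite{fs}. Robust optimality under stochastic ordering was established in \cite{uvm} and carried to non-stationary classes in \cite{hou,hbb}. We use the same ordering argument.

Beyond i.i.d.\ data, the first-order minimax results of \cite{lai,pt,bgw,brucks} assume or verify a rate that is uniform in the change point. Liang, Tartakovsky and Veeravalli \cite{ltv} allow information to grow nonlinearly, with one growth function for all change points. Closest in spirit is the work of Mei, Han and Tsui \cite{mht} on Poisson counts with changing population size. They showed that thresholds adapted to the population can improve on a constant threshold, and analyzed this for special population profiles. Tajer \cite{tajer} recently gave an exact variational description of Pollak's problem that involves weighted likelihood ratios. We know of no earlier evaluation of the minimax delay for general irregular sequences or in a random environment.

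Several of our tools are classical. Building a detector from one-sided tests is Lorden's idea \cite{lorden}, and changing measure on a window is the method of \cite{lai}. Dividing a false alarm among candidate change points by likelihood ratios follows Yakir and Pollak \cite{yp}. The role of rare weak stretches recalls the Erd\H{o}s--R\'enyi law \cite{er}. The functional $-\log\EE e^{-I}$ has the form of an effective capacity in queueing \cite{wn}.

\section{The Classical QCD Formula and Its Hypothesis}

Suppose that independent observations $X_n$ have known densities $f_n$ before a change point $\nu$ and $g_n$ from $\nu$ on. With $Z_n=\log(g_n(X_n)/f_n(X_n))$, the CUSUM rule with thresholds $A_n$ is
\begin{equation}\label{eq:cusum}
\tau_c=\inf\Big\{n\ge1:\ \max_{1\le k\le n}\sum_{i=k}^nZ_i\ge A_n\Big\}.
\end{equation}
Lai's conditions ask, in essence, that after a change at $k$ the average $(Z_k+\dots+Z_{k+m-1})/m$ converge in probability to a constant $I$, \emph{uniformly in $k$}. The constant threshold $A_n=|\log\alpha|$ is then first-order optimal, with delay $(1+o(1))|\log\alpha|/I$.

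If the divergences $D(g_n\|f_n)$ are a realization of a non-constant i.i.d.\ sequence, their averages converge for each $k$, but not uniformly. One might expect the formula to survive with the average divergence in place of $I$. Section~\ref{sec:random} shows that it does not.

\section{Robust Single-Stream QCD without an Information Rate}

\subsection{Change Point Model and Notations}

We use the model of \cite{hbb}. The observations are real and independent. The density of $X_n$ is $f_n\in\mathcal P^F_n$ for $n<\nu$ and $g_{n,\nu}\in\mathcal P^G_{n,\nu}$ for $n\ge\nu$. The classes are known, but the sequences $F=\{f_n\}$ and $G=\{g_{n,\nu}\}$ are not. The densities at each time are mutually absolutely continuous. We write $\Prob_\nu^{F,G}$ and $\Prob_\infty^F$ for the laws with and without a change, and $\succ$ for the stochastic order. The following assumption is in force throughout.

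\begin{assumption}[Least favorable laws]\label{as:lfl}
There are $\bar f_n\in\mathcal P_n^F$ and $\bar g_{n,\nu}\in\mathcal P^G_{n,\nu}$ such that
\begin{enumerate}
\item[(a)] $\bar f_n\succ f_n$ and $g_{n,\nu}\succ\bar g_{n,\nu}$ for all members of the classes;
\item[(b)] $\bar g_{n,\nu}/\bar f_n$ is nondecreasing;
\item[(c)] $\bar g_{n,\nu}\succ\bar g_{n,k}$ for $\nu\le k\le n$.
\end{enumerate}
\end{assumption}

Parts (a) and (b) come from \cite{hbb}. Part (c) says that an older change is at least as strong as a newer one. It is automatic when $\bar g_{n,\nu}$ does not depend on $\nu$.

The symbols $\Prob_k,\Prob_\infty,\Expect_k,\Expect_\infty$ without superscripts refer to the LFLs. Put
\begin{gather*}
Z_{n,k}=\log\frac{\bar g_{n,k}(X_n)}{\bar f_n(X_n)},\qquad I_{n,k}=D(\bar g_{n,k}\,\|\,\bar f_n),\\
S_k(m)=\sum_{n=k}^{k+m-1}Z_{n,k},\qquad J_k(m)=\sum_{n=k}^{k+m-1}I_{n,k}.
\end{gather*}

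\subsection{Problem Formulation}

Stopping times may be randomized. With $\mathcal F_n$ the information available at time $n$, the delays of Lorden and Pollak are
\begin{align*}
\WADD^{F,G}(\tau)&=\sup_\nu\ \esssup\ \Expect_\nu^{F,G}[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}],\\
\CADD^{F,G}(\tau)&=\sup_\nu\ \Expect_\nu^{F,G}[\tau-\nu+1\mid\tau\ge\nu].
\end{align*}
The second supremum is over those $\nu$ for which $\{\tau\ge\nu\}$ has positive probability. Call $\tau$ \emph{feasible} if $\Expect_\infty^F[\tau]\ge1/\alpha$ for all $F$. The robust minimax delays are
\begin{equation}\label{eq:problem}
D_{\rm L}(\alpha)=\inf_{\tau\text{ feasible}}\ \sup_{F,G}\WADD^{F,G}(\tau),\qquad
D_{\rm P}(\alpha)=\inf_{\tau\text{ feasible}}\ \sup_{F,G}\CADD^{F,G}(\tau).
\end{equation}
Since $D_{\rm P}\le D_{\rm L}$, we prove upper bounds for $D_{\rm L}$ and lower bounds for $D_{\rm P}$. We write $\lambda=|\log\alpha|$, and $\CADD(\tau)$ for the delay under the LFLs.

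\subsection{The Equalized CUSUM Algorithm}

Fix an integer target delay $d\ge2$ and an integer horizon $L\ge(d+1)^2$. The one-sided test started at time $k$ with threshold $h$ has duration and truncated mean duration
\[
\sigma_k(h)=\inf\{m\ge1:S_k(m)\ge h\},\qquad \ell_k(h)=\Expect_k[\sigma_k(h)\wedge L].
\]
The function $\ell_k$ is nondecreasing and left-continuous, with limits $1$ and $L$ at $\mp\infty$. Hence
\[
h_k(d)=\max\{h:\ell_k(h)\le d\}
\]
is finite. The equalized CUSUM is
\begin{equation}\label{eq:rule}
\tau_d=\inf\Big\{n\ge1:\ \max_{1\le k\le n}\Big(\sum_{i=k}^nZ_{i,k}-h_k(d)\Big)\ge0\Big\}.
\end{equation}
A constant threshold gives every candidate change point the same false alarm budget. The rule \eqref{eq:rule} gives each the same delay budget. When the LFLs do not depend on the change point, its statistic obeys the recursion
\[
W_n=\max\{W_{n-1},-h_n(d)\}+Z_n,\qquad W_0=-\infty .
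\]
The thresholds depend only on the LFLs and can be computed in advance. The false alarm budget of candidate $k$, and the total up to time $n$, are
\[
w_k(d)=\min\{1,e^{-h_k(d)}\},\qquad H_d(n)=\sum_{k=1}^nw_k(d).
\]

\subsection{Robust Optimality for Arbitrary Time Variation}

The first theorem shows that every rule must spend these budgets, up to a factor that is polynomial in $L$.

\begin{theorem}\label{thm:finite}
Let $d\ge2$ and $L\ge(d+1)^2$.
\begin{enumerate}
\item For all $F$, $G$ and $n$,
\[
\WADD^{F,G}(\tau_d)\le d+1,\qquad \Prob_\infty^F(\tau_d>n)\ge\prod_{k=1}^n(1-w_k(d))\ge 1-H_d(n).
\]
\item Every stopping time with $\CADD(\tau)\le d-1$ satisfies, for all $n\ge0$,
\[
\Prob_\infty(\tau\ge n+L)\le\exp(-H_d(n)/L^2).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:finite}.
\end{proof}

From now on $L=\lceil\lambda^3\rceil$ unless stated otherwise. We use the following moment condition, with a constant $b\ge1$:
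\begin{equation}\label{eq:mgf}
\Expect_k\,e^{t(Z_{n,k}-I_{n,k})}\le e^{bt^2I_{n,k}}\qquad\text{for }|t|\le1/b\text{ and }k\le n .
\end{equation}
It holds with $b=1$ for every shift of a Gaussian mean.

\begin{assumption}[Bounded information]\label{as:bdd}
Condition \eqref{eq:mgf} holds, and for all $k\le n$ and $m\ge1$,
\[
I_{n,k}\le b,\qquad I_{n,k}+\dots+I_{n+m-1,k}\ge m/b-b .
\]
\end{assumption}

No average is required to converge. Let $d_\alpha$ be the least integer $d\ge2$ such that
\[
\Gamma(d):=\sum_{n\ge0}\prod_{k=1}^n(1-w_k(d))\ge\frac1\alpha .
\]

\begin{theorem}\label{thm:opt}
Under Assumption~\ref{as:bdd} there are $K$ and $\alpha_0$, depending only on $b$, such that for $\alpha\le\alpha_0$ the rule $\tau_{d_\alpha}$ is well defined and feasible, and the following hold.
\begin{enumerate}
\item If $\bar g_{n,\nu}$ does not depend on $\nu$, then
\[
D_{\rm P}(\alpha)\le D_{\rm L}(\alpha)\le\sup_{F,G}\WADD^{F,G}(\tau_{d_\alpha})\le d_\alpha+1\le D_{\rm P}(\alpha)+K .
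\]
\item In general, the same inequalities hold with $K\log\lambda$ in place of $K$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

To first order, the delay can be read from the divergences alone. Define
\[
\Delta(x)=\min\Big\{d\ge1:\ \sum_{1\le k\le x}e^{-J_k(d)}\le1\Big\}.
\]
Under Assumption~\ref{as:bdd}, $\Delta(x)$ has order $\log x$.

\begin{corollary}\label{cor:formula}
Under Assumption~\ref{as:bdd}, as $\alpha\to0$,
\[
\Delta\big(\tfrac1{2\alpha}\big)-O(\sqrt\lambda\log\lambda)\le D_{\rm P}(\alpha)\le D_{\rm L}(\alpha)\le\Delta\big(\tfrac2\alpha\big)+O(\sqrt\lambda\log\lambda).
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

If $J_k(d)/d\to I$ uniformly in $k$, then $\Delta(x)\sim(\log x)/I$, which is the classical formula. In general the sum weighs how weak a stretch is against how often such stretches occur before time $1/\alpha$.

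\subsection{The Minimax Delay in a Random Environment}\label{sec:random}

We now draw the LFLs at random, fix them, and reveal them to the detector. Problem \eqref{eq:problem} is posed for the realized sequence. The symbols $\PP$ and $\EE$ refer to this draw.

\begin{assumption}[Random environment]\label{as:env}
The LFLs $(\bar f_n,\bar g_n)$ do not depend on $\nu$ and are a fixed measurable function of $\omega_n$, where $\omega_1,\omega_2,\dots$ are i.i.d. Condition \eqref{eq:mgf} holds with a nonrandom $b$. The divergence $I=D(\bar g_1\|\bar f_1)$ satisfies $\PP(I>0)>0$ and $\EE e^{\eta I}<\infty$ for some $\eta>0$.
\end{assumption}

The divergence may vanish or be unbounded, so Assumption~\ref{as:bdd} is not imposed. Let $V$ be the variance of $Z_1$ under $\bar g_1$, and let $\Phi$ be the standard normal distribution function. Put
\begin{gather*}
\psi(t)=-\log\EE e^{-tI},\qquad I_*=\psi(1),\qquad v=\frac{\EE[Ve^{-I}]}{\EE e^{-I}},\\
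\kappa=\int_{-\infty}^\infty\big[\Phi(u)-\psi^{-1}(I_*\Phi(u))\big]\,du .
\end{gather*}
The function $\psi$ is increasing and concave, and $\psi^{-1}$ is Lipschitz on $[0,I_*]$, so the integral converges. Also $v>0$, because $V>0$ whenever $I>0$. If $I$ is constant, then $I_*=I$ and $\kappa=0$. Otherwise $\psi$ is strictly concave, which gives $I_*<\EE I$ and $\kappa>0$.

\begin{theorem}\label{thm:random}
Under Assumption~\ref{as:env}, for almost every environment, both $D_{\rm L}(\alpha)$ and $D_{\rm P}(\alpha)$ equal
\begin{equation}\label{eq:main}
\frac{|\log\alpha|}{I_*}-\frac{\kappa\sqrt v}{I_*^{3/2}}\,|\log\alpha|^{1/2}+O\big(|\log\alpha|^{1/3}\big),\qquad\alpha\to0 .
\end{equation}
A feasible equalized CUSUM attains this expansion.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:random}.
\end{proof}

The first term arises because false alarms are dominated by rare weak windows, and $\EE e^{-J_k(d)}=e^{-I_*d}$. The second arises because the duration of a one-sided test fluctuates on the scale $\sqrt d$. The test therefore averages the environment over the end of its window, which makes weak windows less costly.

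\begin{proposition}\label{prop:const}
Under Assumption~\ref{as:env}, let $I_{\min}$ be the essential infimum of $I$, and let $\tau_c$ be the rule \eqref{eq:cusum} for the LFLs with $A_n=\lambda$. Almost surely, its Lorden delay is at least $(1-o(1))\lambda/I_{\min}$ if $I_{\min}>0$. It is infinite if $I_{\min}=0$.
\end{proposition}
\begin{proof}
Almost surely, for all $\delta>0$ and $m$, some $\nu$ begins a run of $m$ divergences below $I_{\min}+\delta$. With positive probability $Z_n\le0$ for all $n<\nu$. On that event there is no alarm before $\nu$, and during the run the statistic is at most $J+2\max_{j\le m}|S_\nu(j)-J_\nu(j)|$, where $J=J_\nu(m)$.

Condition \eqref{eq:mgf} gives $V\le2bI$. If $J<\lambda$, Kolmogorov's inequality therefore bounds the probability of an alarm during the run by $8bJ/(\lambda-J)^2$. For $I_{\min}>0$, take $m=\lfloor(1-\delta)\lambda/(I_{\min}+\delta)\rfloor$. For $I_{\min}=0$, fix any $m$ and let $\delta\to0$.
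\end{proof}

Since $I_{\min}<I_*$ unless $I$ is constant, the usual choice of threshold is not first-order optimal.

\begin{remark}
The rule of \cite{hbb} allows thresholds $A_n$ that vary with time, and our results say how to choose them. Suppose the LFLs do not depend on $\nu$, and take $A_n=\min\{h_k(d):n-L<k\le n\}$ in \eqref{eq:cusum}. The delay bound of Theorem~\ref{thm:finite} persists, because its proof runs each one-sided test for at most $L$ steps. Ville's inequality, applied backward from time $n$, bounds the probability of a crossing at $n$ by $e^{-A_n}$. Thus $\Prob_\infty^F(\tau_c\le n)\le LH_d(n)$. By \eqref{eq:quenched} below, this rule also attains \eqref{eq:main}.
\end{remark}

\subsection{Examples}

\begin{example}[Gaussian data with Rayleigh fading]\label{ex:ray}
Let $X_n$ be normal with variance one. Its mean is at most $0$ before the change and at least $\delta_n\ge0$ after it. The LFLs are $\mathcal N(0,1)$ and $\mathcal N(\delta_n,1)$, so $I=\delta_1^2/2$ and $V=2I$. If $I$ is exponential with mean $\bar I$, then
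\[
I_*=\log(1+\bar I),\qquad v=\frac{2\bar I}{1+\bar I},\qquad
\kappa=\int_{-\infty}^\infty\Big[\Phi(u)-\frac{(1+\bar I)^{\Phi(u)}-1}{\bar I}\Big]du .
\]
For $\bar I=10$, the minimax delay is asymptotically about $4.2$ times the value predicted by the average divergence. The constant-threshold CUSUM has infinite Lorden delay.
\end{example}

\begin{example}[Poisson counts with a random baseline]
Let the rate be at most $\gamma_n$ before the change and at least $\rho\gamma_n$ after it, with $\rho>1$ fixed. Then $I=\gamma_1(\rho\log\rho-\rho+1)$. The logarithm of the left side of \eqref{eq:mgf} is $\rho\gamma_n(\rho^t-1-t\log\rho)$, so that condition holds. If the $\gamma_n$ are i.i.d.\ gamma variables with shape $a$, then $I_*=a\log(1+\EE I/a)$.
\end{example}

\begin{example}[Missing observations]
Suppose each observation is uninformative with probability $p\in(0,1)$, and otherwise has a Gaussian shift with divergence $I_0$. Then $I_*=-\log(p+(1-p)e^{-I_0})$. This is below $\log(1/p)$, however strong the signal is.
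\end{example}

\section{Robust Multi-Stream QCD without an Information Rate}

\subsection{Model and Algorithm}

Let $\Theta$ be a finite set of independent streams, each satisfying Assumption~\ref{as:lfl}. At time $\nu$ the streams in an unknown nonempty set $B$ change. The set belongs to a known collection $\mathcal B$. Let $D_{\rm L}^B$ and $D_{\rm P}^B$ be the minimax delays \eqref{eq:problem} of an oracle that knows $B$.

Define $\tau_d^B$ and $H_d^B$ as before from $Z^B_{n,k}=\sum_{\theta\in B}Z_{\theta,n,k}$. Let $d_B$ be the least $d\ge2$ with $H_d^B(\lfloor2/\alpha\rfloor)\le1/(2|\mathcal B|)$, and set
\[
\tau_{\mathcal B}=\min_{B\in\mathcal B}\tau^B_{d_B}.
\]

\subsection{Robust Optimality in the Multi-Stream Setting}

\begin{theorem}\label{thm:multi}
In each of the following cases, $\tau_{\mathcal B}$ is well defined and feasible for all small $\alpha$.
\begin{enumerate}
\item If every stream satisfies Assumption~\ref{as:bdd}, then for all $B\in\mathcal B$,
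\[
\sup_{F,G}\WADD^{F,G,B}(\tau_{\mathcal B})\le D^B_{\rm P}(\alpha/4)+O(\log\lambda).
\]
\item Suppose every stream satisfies Assumption~\ref{as:env} with the same sequence $\omega_n$. Almost surely, for all $B\in\mathcal B$, the quantities $D_{\rm P}^B(\alpha)$, $D_{\rm L}^B(\alpha)$ and $\sup_{F,G}\WADD^{F,G,B}(\tau_{\mathcal B})$ all have the expansion \eqref{eq:main}, computed from $I=\sum_{\theta\in B}I_\theta$ and $V=\sum_{\theta\in B}V_\theta$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:multi}.
\end{proof}

The variable $\omega_n$ may be a vector, so the environments of the streams may be dependent in any way. Under uniform rates, the information number of $B$ is the sum of those of its streams \cite{hbb}. Here it depends on their joint law. In Example~\ref{ex:ray} it is $|B|\log(1+\bar I)$ if the streams fade independently, and only $\log(1+|B|\bar I)$ if they fade together.

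\section{Conclusion}

For independent non-stationary data, the minimax delay is determined by the false alarm budgets of the individual change points. Equalizing their delays gives a robust rule that is optimal within a constant under Assumption~\ref{as:bdd}, when the LFLs do not depend on the change point. In a random environment the budgets are dominated by weak stretches, and $-\log\EE e^{-I}$ takes the place of the KL rate. We have not determined whether the $\log|\log\alpha|$ gap for change-point-dependent LFLs is necessary, nor the true order of the remainder in \eqref{eq:main}.

\appendices

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

\subsection{Delay and False Alarm Analysis}

Write $\sigma_k=\sigma_k(h_k(d))$, so that $\tau_d=\min_k(k-1+\sigma_k)$. By Assumption~\ref{as:lfl}(b), each $\sigma_k$ is nonincreasing in every observation.

Let the change occur at $\nu$, and put $k_j=\nu+jL$. Then
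\[
(\tau_d-\nu+1)^+\le\sum_{j\ge0}(\sigma_{k_j}\wedge L)\prod_{i<j}\mathbf 1\{\sigma_{k_i}>L\}.
\]
Different $j$ use disjoint blocks of observations, all independent of $\mathcal F_{\nu-1}$. On block $j$ we have $g_{n,\nu}\succ\bar g_{n,k_j}$. So $\sigma_{k_j}\wedge L$ has mean at most $d$, and $\{\sigma_{k_j}>L\}$ has probability at most $d/L$. The conditional delay is at most $d/(1-d/L)\le d+1$.

Under $\Prob_\infty$, the process $e^{S_k(m)}$ is a martingale with mean one. Ville's inequality gives $\Prob_\infty(\sigma_k<\infty)\le w_k(d)$. By Assumption~\ref{as:lfl}(a), the same bound holds under every $F$. The events $\{k-1+\sigma_k>n\}$, $k\le n$, are decreasing in independent variables. They are therefore positively correlated \cite{epw}, which gives the product bound.

\subsection{The Converse}

Fix $k$ with $\Prob_\infty(\tau\ge k)>0$, and fix $h>h_k(d)$. Put
\[
\sigma=\sigma_k(h)\wedge L,\qquad T=\tau-k+1,\qquad E_k=\{\tau\ge k,\ T<\sigma\}.
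\]
The variable $\sigma$ is independent of $\{\tau\ge k\}$, and $\Expect_k\sigma>d$. Since $\Expect_k[T\mid\tau\ge k]\le d-1$,
\begin{equation}\label{eq:gap}
\Expect_k[(\sigma-T)\mathbf 1_{E_k}\mid\tau\ge k]>1 .
\end{equation}
Hence $\Prob_k(E_k\mid\tau\ge k)\ge1/L$.

The event $E_k\cap\{T=m\}$ belongs to $\mathcal F_{k+m-1}$. On it, the likelihood ratio of $\Prob_k$ to $\Prob_\infty$ is $e^{S_k(m)}<e^h$. The two laws agree on $\mathcal F_{k-1}$, so $\Prob_\infty(E_k\mid\tau\ge k)\ge e^{-h}/L$. On $E_k$ we have $\tau<k+L$. Letting $h\downarrow h_k(d)$ yields
\[
\Prob_\infty(\tau\ge k+L)\le e^{-w_k(d)/L}\,\Prob_\infty(\tau\ge k).
\]
This is trivial if $\Prob_\infty(\tau\ge k)=0$. Some residue class of $k\le n$ modulo $L$ has total weight at least $H_d(n)/L$. Iterating along that class completes the proof. \qed

\section{Proofs of Theorem~\ref{thm:opt} and Corollary~\ref{cor:formula}}\label{app:opt}

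In this appendix $K$ denotes constants that depend only on $b$, and $\alpha$ is small in terms of $b$.

\subsection{Estimates for the Thresholds}

Doob's inequality and \eqref{eq:mgf}, with $t=\pm1/(b\sqrt d)$, give
\begin{equation}\label{eq:dev}
\Prob_k\Big(\max_{j\le m}|S_k(j)-J_k(j)|\ge x\Big)\le2\exp\Big(-\frac{x}{b\sqrt d}+\frac{J_k(m)}{bd}\Big).
\end{equation}
The right side equals $1/L$ when $x=J_k(m)/\sqrt d+b\sqrt d\log(2L)$. It follows that
\begin{equation}\label{eq:hbounds}
(1-d^{-1/2})J_k(d-1)-b\sqrt d\log(2L)\le h_k(d)\le(1+d^{-1/2})J_k(d)+b\sqrt d\log(2L).
\end{equation}
Indeed, at the left value the test ends within $d-1$ steps with probability at least $1-1/L$, so $\ell_k\le d$. At the right value it lasts more than $d$ steps with that probability, so $\ell_k\ge(d+1)(1-1/L)>d$. Only \eqref{eq:mgf} was used.

\begin{lemma}\label{lem:thr}
Let Assumption~\ref{as:bdd} hold, and let $\sqrt\lambda\le d\le d+j\le\lambda^{4/3}$.
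\begin{enumerate}
\item[(i)] $|h_k(d)-J_k(d)|\le K\sqrt d\log L$, and $e^{-2bd}\le w_k(d)\le e^{-d/(2b)}$.
\item[(ii)] Under $\Prob_k$, starting from any step, the mean time for $S_k$ to rise by $x\ge0$ is at most $K(x+1)$.
\item[(iii)] $h_k(d+j)\ge h_k(d)+j/K-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from \eqref{eq:hbounds} and $d/b-b\le J_k(d)\le bd$. For $t_0=1/(2b)$, condition \eqref{eq:mgf} gives
\begin{equation}\label{eq:neg}
\Expect_k\,e^{-t_0Z_{n,k}}\le e^{-t_0I_{n,k}/2}.
\end{equation}
So $m$ consecutive increments sum to less than $x$ with probability at most $\min\{1,e^{t_0x-t_0(m/b-b)/2}\}$. Summing over $m$ proves (ii). Applying (ii) at time $\sigma_k(h)$ gives $\ell_k(h+x)\le\ell_k(h)+K(x+1)$. Together with the monotonicity of $h_k$, this proves (iii).
\end{proof}

If $d$ is in this range and $\CADD(\tau)\le d-1$, then Theorem~\ref{thm:finite} and part (i) give, for every $n\ge0$,
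\begin{equation}\label{eq:arl}
\Expect_\infty\tau\le L+n+e^{-H_d(n)/L^2}\,(1+L^2e^{2bd}).
\end{equation}
In particular,
\begin{equation}\label{eq:wall}
H_d(n)\ge L^3\quad\Longrightarrow\quad\Expect_\infty\tau\le n+L+1 .
\end{equation}

\subsection{A Converse without Polynomial Loss}

Theorem~\ref{thm:finite} loses one factor $L$ in passing from \eqref{eq:gap} to a probability, and another by using one change point in $L$. The next lemma removes both losses.

\begin{lemma}\label{lem:sharp}
Let Assumption~\ref{as:bdd} hold, with LFLs that do not depend on the change point. If $\sqrt\lambda\le d\le\lambda^{4/3}$ and $\CADD(\tau)\le d-1$, then for all $n\ge0$,
\[
\Prob_\infty(\tau\ge n+2L)\le e^{-H_d(n)/K}.
\]
\end{lemma}
\begin{proof}
Fix $a$ with $\Prob_\infty(\tau\ge a)>0$. We claim that
\begin{equation}\label{eq:block}
q:=\Prob_\infty(\tau<a+2L\mid\tau\ge a)\ge\frac1K\sum_{k=a}^{a+L-1}w_k(d).
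\end{equation}
The sum is at most one by Lemma~\ref{lem:thr}(i), so we may assume $q<1/2$. Fix $k\in[a,a+L)$ and take $h=h_k(d)+1$. Define $\sigma$, $T$ and $E_k$ as in \eqref{eq:gap}, and write $\widehat\Expect=\Expect_k[\,\cdot\mid\tau\ge k]$.

On $E_k$, the distance $Y=h-S_k(T)$ is positive. By Lemma~\ref{lem:thr}(ii), the conditional mean of $\sigma-T$ given the data up to $\tau$ is at most $K(Y+1)\le3Ke^{Y/3}$. Thus \eqref{eq:gap} gives
\begin{equation}\label{eq:Y}
\widehat\Expect[e^{Y/3}\mathbf 1_{E_k}]\ge1/K .
\end{equation}

Next define
\[
U_k=\sum_{j=a}^{k-1}e^{Z_j+\dots+Z_{k-1}}+\sum_{m\ge0}e^{-S_k(m)}.
\]
The function $t\mapsto\log\Expect_{\bar g_n}e^{-tZ_n}$ is convex and vanishes at $t=1$. By \eqref{eq:neg},
\[
\Expect_{\bar f_n}e^{Z_n/2}=\Expect_{\bar g_n}e^{-Z_n/2}\le e^{-I_n/(8b)}.
\]
Subadditivity of the square root and Assumption~\ref{as:bdd} now give $\Expect_kU_k^{1/2}\le K$. The variable $U_k$ is independent of $\{\tau\ge a\}$, and $\Prob_k(\tau\ge k\mid\tau\ge a)\ge1-q>1/2$. Hence $\widehat\Expect U_k^{1/2}\le2K$. H\"older's inequality gives
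\[
\widehat\Expect[e^{Y/3}\mathbf 1_{E_k}]\le\big(\widehat\Expect[e^YU_k^{-1}\mathbf 1_{E_k}]\big)^{1/3}\big(\widehat\Expect U_k^{1/2}\big)^{2/3}.
\]
With \eqref{eq:Y}, this yields $\widehat\Expect[e^YU_k^{-1}\mathbf 1_{E_k}]\ge1/K$.

We now divide each alarm among the candidates. On $\{k\le\tau<\infty\}$, put
\[
\pi_k=\frac{e^{Z_k+\dots+Z_\tau}}{\sum_{j=a}^\tau e^{Z_j+\dots+Z_\tau}}.
\]
These weights are determined by the data up to $\tau$. They sum to at most one, and $\pi_k\ge1/U_k$. Since $E_k\subset\{a\le\tau<a+2L\}$, a change of measure gives
\begin{align*}
\Prob_\infty(a\le\tau<a+2L)&\ge\sum_{k=a}^{a+L-1}\Expect_\infty[\pi_k\mathbf 1_{E_k}]
=\sum_{k=a}^{a+L-1}\Expect_k[e^{-S_k(T)}\pi_k\mathbf 1_{E_k}]\\
&\ge\frac1K\sum_{k=a}^{a+L-1}e^{-h_k(d)-1}\,\Prob_\infty(\tau\ge k).
\end{align*}
As $\Prob_\infty(\tau\ge k)\ge\Prob_\infty(\tau\ge a)/2$, the claim \eqref{eq:block} follows.

Finally, cover $\{1,\dots,n\}$ by consecutive blocks of length $L$. Either the even or the odd blocks have total weight at least $H_d(n)/2$. Iterate \eqref{eq:block} over those blocks.
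\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

By Lemma~\ref{lem:thr}(i), $w_k(\lceil2b\lambda\rceil)\le\alpha$ for all $k$. Hence $d_\alpha\le\lceil2b\lambda\rceil$. Theorem~\ref{thm:finite} gives feasibility and every stated inequality except the last.

Choose a feasible $\tau$ with $\CADD(\tau)\le D_{\rm P}(\alpha)+1$. Let $d$ be the larger of $\lceil D_{\rm P}(\alpha)\rceil+2$ and $\lceil\sqrt\lambda\,\rceil$. Inequality \eqref{eq:arl} with $n=0$ forces $d\ge\lambda/(3b)$, so $d=\lceil D_{\rm P}(\alpha)\rceil+2$. Let $\varepsilon=1/K\le1$ be the constant from Lemma~\ref{lem:sharp} in case 1, and let $\varepsilon=L^{-2}$ in case 2. In both cases
\[
1/\alpha\le\Expect_\infty\tau\le2L+\sum_{n\ge0}e^{-\varepsilon H_d(n)}.
\]
By Lemma~\ref{lem:thr}(iii), some integer $j\le K\log(4/\varepsilon)$ gives $w_k(d+j)\le\varepsilon w_k(d)/4$ for all $k$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$,
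\[
\Gamma(d+j)\ge\sum_{n\ge0}e^{-\varepsilon H_d(n)/2}.
\]
The sequence $\varepsilon H_d(n)$ tends to infinity in steps of at most $e^{-d/(2b)}$. It therefore lies in $[1,2]$ for at least $10L$ values of $n$. On that interval $e^{-x/2}-e^{-x}\ge1/5$. So the second sum exceeds the first by at least $2L$, and $\Gamma(d+j)\ge1/\alpha$. Thus $d_\alpha\le d+j$. \qed

\subsection{Proof of Corollary~\ref{cor:formula}}

Let $j=\lceil K\sqrt\lambda\log\lambda\rceil$ with $K$ large. For $d=\Delta(2/\alpha)$, Lemma~\ref{lem:thr} gives $w_k(d+j)\le e^{-J_k(d)}/2$. Thus $H_{d+j}(\lfloor2/\alpha\rfloor)\le1/2$, and $\tau_{d+j}$ is feasible by Theorem~\ref{thm:finite}.

For $d=\Delta(1/(2\alpha))-1$, the same lemma gives $w_k(d-j)\ge L^3e^{-J_k(d)}$. Thus $H_{d-j}(\lfloor1/(2\alpha)\rfloor)\ge L^3$. By \eqref{eq:wall}, no rule with $\CADD(\tau)\le d-j-1$ is feasible. \qed

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}

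Constants $c,K>0$ may now depend on the law of the environment. Let $d$ be large, and let $L$ be any integer in $[(d+1)^2,d^4]$. The main step is to prove that, uniformly in $L$,
\begin{equation}\label{eq:mu}
\mu:=\EE\,w_1(d)=\exp\big(-I_*d-\kappa s+O(d^{1/3})\big),\qquad s:=\sqrt{vd}.
\end{equation}
We drop the index $k=1$ and write $J_n=I_1+\dots+I_n$. The mean duration and its Gaussian approximation are
\[
\ell(h)=\sum_{n=0}^{L-1}\Prob_1\Big(\max_{1\le j\le n}S(j)<h\Big),\qquad
\Lambda(h)=\sum_{n\ge0}\Phi\Big(\frac{h-J_n}{s}\Big).
\]
Both are functions of the environment. We compute the exponential moments of $\Lambda$, compare $\ell$ with $\Lambda$, and then deduce \eqref{eq:mu}.

\subsection{Exponential Moments of the Approximation}

\begin{lemma}\label{lem:renewal}
Uniformly for $h\ge s\log d$,
\begin{align}
\EE\,e^{I_*\Lambda(h)}&\ge e^{h-\kappa s-o(1)},\label{eq:r1}\\
\EE\,e^{(1-1/d)I_*\Lambda(h)}&\le e^{h-\kappa s+\log^2d+o(1)},\label{eq:r2}\\
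\EE\,e^{(1-1/d)\psi(2)\Lambda(h)}&\le e^{3h}.\label{eq:r3}
\end{align}
\end{lemma}
\begin{proof}
Let $\varphi:\mathbb R\to[0,2]$ be nonincreasing and integrable on $[0,\infty)$. Put $R=\sum_{n\ge0}\psi(\varphi(J_n))$ and $x=\log^2d$. We first show that
\begin{equation}\label{eq:ren}
\EE e^{R}\ge\exp\int_0^\infty\varphi,\qquad \EE e^{(1-1/d)R}\le\exp\int_{-x}^\infty\varphi .
\end{equation}

The process
\[
M_n=\exp\sum_{j<n}\big[\psi(\varphi(J_j))-\varphi(J_j)I_{j+1}\big]
\]
is a martingale with mean one. Since $\varphi$ is nonincreasing, $e^R\ge M_n\exp\int_0^{J_n}\varphi$. We may assume $\EE e^R<\infty$. Then $M_n$ is dominated, so its limit has mean one. As $J_n\to\infty$, the first inequality follows.

For the second, let $\psi_x(t)=-\log\EE e^{-t(I\wedge x)}$. On $[0,2]$ we have $\psi(t)-\psi_x(t)\le e^{\psi(2)}\,t\,\EE(I-x)^+$ and $\psi(t)\ge t\psi(2)/2$. The exponential moment of $I$ then gives $\psi_x\ge(1-1/d)\psi$ on $[0,2]$. Form the same martingale with $\psi_x$ and $I_{j+1}\wedge x$ in place of $\psi$ and $I_{j+1}$. The intervals $[J_j,J_j+(I_{j+1}\wedge x))$ are disjoint, and $\varphi(J_j)\le\varphi(y-x)$ for $y$ in the $j$th interval. Hence
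\[
\sum_j\varphi(J_j)(I_{j+1}\wedge x)\le\int_{-x}^\infty\varphi .
\]
Monotone convergence completes the proof of \eqref{eq:ren}.

Now take $\varphi(y)=\psi^{-1}(I_*\Phi((h-y)/s))\le1$. Then $R=I_*\Lambda(h)$, and
\[
\int_0^\infty\varphi=s\int_{-\infty}^{h/s}\psi^{-1}(I_*\Phi(u))\,du=h-\kappa s+o(1),
\]
by the definition of $\kappa$ and because $h/s\ge\log d$. This proves \eqref{eq:r1} and \eqref{eq:r2}. For \eqref{eq:r3}, replace $I_*$ by $\psi(2)$. Convexity of $\psi^{-1}$ then gives $\varphi(y)\le2\Phi((h-y)/s)$, so $\int_{-x}^\infty\varphi\le3h$.
\end{proof}

\subsection{Gaussian Approximation of the Mean Duration}

Call the law of $\omega_1$ reweighted by $e^{I_*-I}$ the \emph{tilted law}. Under it, $V$ has mean $v$. Choose $c_1,c_2>0$ such that $\EE e^{-I}\le e^{-c_1}$ and $\EE e^{\eta I}\le e^{\eta c_2}$ under both the original and the tilted law. Let $\mathcal G$ be the event that
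\begin{gather}
c_1m-d^{0.52}\le J_{n+m}-J_n\le c_2m+d^{0.52}\qquad(0\le n\le2d,\ m\ge0),\label{eq:G1}\\
|V_1+\dots+V_d-vd|\le d^{0.77}.\label{eq:G2}
\end{gather}

Suppose $|n-d|\le d^{0.6}$, and tilt the first $n$ coordinates. By Ville's inequality, \eqref{eq:G1} fails with probability at most $Kd\,e^{-cd^{0.52}}$. Since $V\le2bI$, Bernstein's inequality shows that \eqref{eq:G2} fails with probability at most $2e^{-cd^{0.54}}$. Therefore
\begin{equation}\label{eq:bad}
\EE[e^{-J_n}\mathbf 1_{\mathcal G^c}]\le\exp(-I_*n-cd^{0.52}),\qquad|n-d|\le d^{0.6}.
\end{equation}

\begin{lemma}\label{lem:approx}
On $\mathcal G$, we have $|\ell(h)-\Lambda(h)|\le d^{1/3}$ whenever $|h-J_d|\le d^{0.53}$.
\end{lemma}
\begin{proof}
Let $r=\lceil d^{0.55}\rceil$. If $|n-d|\ge r$, then by \eqref{eq:G1} the difference $J_n-h$ has the sign of $n-d$ and modulus at least $c_1|n-d|/2$. Apply \eqref{eq:dev} with $m=2d$. The terms of $\ell(h)$ with $n\le d-r$ are within $Ke^{-cd^{0.05}}$ of one. Those with $n\ge d+r$ are at most $\Prob_1(S(d+r)<h)\le Ke^{-cd^{0.05}}$. There are at most $d^4$ terms, so these errors sum to $o(1)$. By the Gaussian tail bound, the corresponding errors in $\Lambda(h)$ also sum to $o(1)$.

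Now let $|n-d|<r$. Since $\Expect_1e^{-Z_i}=1$, Ville's inequality applied backward from $n$ shows that $\max_{j\le n}S(j)-S(n)\ge\log d$ has probability at most $1/d$. Hence
\[
\Prob_1(S(n)<h-\log d)-\frac1d\le\Prob_1\Big(\max_{1\le j\le n}S(j)<h\Big)\le\Prob_1(S(n)<h).
\]
By \eqref{eq:G1}, \eqref{eq:G2} and $V\le2bI$, the variance of $S(n)$ is $s^2(1+O(d^{-0.23}))$. Condition \eqref{eq:mgf} with $t=\pm1/(b\sqrt{1+I_i})$ gives $\Expect_1|Z_i-I_i|^3\le K(1+I_i)^{3/2}$. By \eqref{eq:G1}, these third moments sum to $O(d^{1.26})$.

The Berry--Esseen theorem for independent summands now gives a normal approximation to $S(n)$ with uniform error $O(d^{-0.24})$. So the $n$th terms of $\ell(h)$ and $\Lambda(h)$ differ by $O(d^{-0.23})$. The total error is $O(rd^{-0.23})=O(d^{0.32})$.
\end{proof}

\subsection{The Upper Bound in \eqref{eq:mu}}

By \eqref{eq:hbounds}, Jensen's inequality and \eqref{eq:bad},
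\[
\EE[e^{-h(d)}\mathbf 1_{\mathcal G^c}]\le(2L)^{b\sqrt d}\,\big(\EE[e^{-J_{d-1}}\mathbf 1_{\mathcal G^c}]\big)^{1-1/\sqrt d}\le\exp(-I_*d-cd^{0.52}).
\]
This is negligible in \eqref{eq:mu}.

On $\mathcal G$, let $j=\lfloor h(d)\rfloor+1$. By \eqref{eq:hbounds} and \eqref{eq:G1}, we have $|j-J_d|\le d^{0.53}$ and $c_1d/2\le j\le2c_2d$. Since $j>h(d)$, we have $\ell(j)>d$. Lemma~\ref{lem:approx} then gives $\Lambda(j)>d-d^{1/3}$. Sum over the possible values of $j$, and use Markov's inequality with \eqref{eq:r2}:
\begin{align*}
\EE[e^{-h(d)}\mathbf 1_{\mathcal G}]&\le\sum_{c_1d/2\le j\le2c_2d}e^{1-j}\,\PP\big(\Lambda(j)>d-d^{1/3}\big)\\
&\le\exp\big(-I_*d-\kappa s+O(d^{1/3})\big).
\end{align*}

\subsection{The Lower Bound in \eqref{eq:mu}}

Let $h'=s\log d$. Since $\psi(2)>I_*$, inequality \eqref{eq:r3} shows that for a large constant $K$,
\[
\EE\big[e^{I_*\Lambda(h')}\mathbf 1\{\Lambda(h')>Kh'\}\big]\le1 .
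\]
The right side of \eqref{eq:r1} at $h'$ tends to infinity. Split $[0,Kh']$ into unit intervals. For some nonrandom integer $a\in[0,Kh']$ we obtain
\begin{equation}\label{eq:pigeon}
\PP(\Lambda(h')\ge a)\ge\exp\big(h'-\kappa s-I_*a-O(\log d)\big).
\end{equation}

Put $n_0=d-a+\lceil2d^{1/3}\rceil$ and $h^*=J_{n_0}+h'>0$. Let $\mathcal E$ be the event that $\Lambda(h')\ge a$ for the shifted environment $\omega_{n_0+1},\omega_{n_0+2},\dots$. On $\mathcal E$,
\[
\Lambda(h^*)\ge n_0\Phi(\log d)+a>d+d^{1/3}.
\]
We have $|n_0-d|=O(\sqrt d\log d)$, so $|h^*-J_d|\le d^{0.53}$ on $\mathcal G$. On $\mathcal E\cap\mathcal G$, Lemma~\ref{lem:approx} therefore gives $\ell(h^*)>d$, and so $w_1(d)\ge e^{-h^*}$. The event $\mathcal E$ is independent of $J_{n_0}$. Hence
\[
\mu\ge e^{-h'-I_*n_0}\,\PP(\mathcal E)-\EE[e^{-J_{n_0}}\mathbf 1_{\mathcal G^c}].
\]
By \eqref{eq:pigeon}, the first term is at least $\exp(-I_*d-\kappa s-O(d^{1/3}))$. By \eqref{eq:bad}, the second is at most $\exp(-I_*d-cd^{0.52})$. This proves \eqref{eq:mu}.

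\subsection{From the Mean to Almost Every Environment}

The sequence $w_k(d)$ is stationary. With $N=\lfloor d^{-11}/\mu\rfloor$, Markov's inequality gives $\PP(H_d(N)>d^{-5})\le d^{-6}$.

The weight $w_k(d)$ depends only on $\omega_k,\dots,\omega_{k+L-1}$, so $w_1,w_{L+1},w_{2L+1},\dots$ are independent. Also $\EE e^{-w_1/L^2}\le1-\mu/(2L^2)$. Consequently
\[
\EE\sum_{n\ge0}e^{-H_d(n)/L^2}\le\sum_{n\ge0}\Big(1-\frac{\mu}{2L^2}\Big)^{\lfloor n/L\rfloor}=\frac{2L^3}{\mu}\le\frac{2d^{12}}{\mu}.
\]
The random sum thus exceeds $d^{18}/\mu$ with probability at most $2d^{-6}$. For each $d$ there are at most $d^4$ values of $L$. By the Borel--Cantelli lemma, almost surely, for all large $d$ and all these $L$,
\begin{equation}\label{eq:quenched}
H_d(\lfloor d^{-11}/\mu\rfloor)\le d^{-5},\qquad\sum_{n\ge0}e^{-H_d(n)/L^2}\le d^{18}/\mu .
\end{equation}

Let $d_0$ be the sum of the first two terms of \eqref{eq:main}. Then $I_*d_0+\kappa\sqrt{vd_0}=\lambda+O(1)$. Take $d_\pm=\lceil d_0\pm K\lambda^{1/3}\rceil$ with $K$ large. For small $\alpha$, the horizon $L=\lceil\lambda^3\rceil$ lies in the permitted range for both.

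At $d_+$, estimate \eqref{eq:mu} gives $\mu\le\alpha e^{-\lambda^{1/3}}$. By \eqref{eq:quenched}, $H_{d_+}(\lfloor2/\alpha\rfloor)\le d_+^{-5}$. Theorem~\ref{thm:finite} shows that $\tau_{d_+}$ is feasible and has delay at most $d_++1$.

At $d_-$, estimate \eqref{eq:mu} gives $\mu\ge\alpha e^{\lambda^{1/3}}$. By Theorem~\ref{thm:finite} and \eqref{eq:quenched}, every rule with $\CADD(\tau)\le d_--1$ has $\Expect_\infty\tau\le L+d_-^{18}/\mu<1/\alpha$. Thus $d_--1\le D_{\rm P}(\alpha)\le D_{\rm L}(\alpha)\le d_++1$. \qed

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

Under the LFLs, $Z_{n,k}^B$ is the log-likelihood ratio of the whole observation vector for a change in $B$ at time $k$. It involves only the streams in $B$ and is nondecreasing in each of them. The proof of Theorem~\ref{thm:finite} therefore applies to $\tau_d^B$, and its converse covers rules that use all streams. Assumption~\ref{as:bdd} passes to $Z^B$ with $b|\Theta|$ in place of $b$. Assumption~\ref{as:env} passes to $Z^B$ by H\"older's inequality. So Appendices~\ref{app:opt} and~\ref{app:random} apply as well.

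Whenever the $d_B$ exist, a union bound gives $\Prob_\infty^F(\tau_{\mathcal B}\le2/\alpha)\le1/2$, so $\tau_{\mathcal B}$ is feasible. Since $\tau_{\mathcal B}\le\tau^B_{d_B}$, its delay for a change in $B$ is at most $d_B+1$, whatever the other streams do. It remains to bound $d_B$.

In case 1, let $d=\lceil D^B_{\rm P}(\alpha/4)\rceil+2$, which has order $\lambda$. Some rule has $\CADD\le d-1$ for the set $B$ and mean time to a false alarm at least $4/\alpha$. By \eqref{eq:wall}, $H^B_d(\lfloor2/\alpha\rfloor)<L^3$. Lemma~\ref{lem:thr}(iii) then gives $d_B\le d+O(\log L)$.

In case 2, the last step of Appendix~\ref{app:random}, applied to $Z^B$, gives $d_B\le d_+$ and $D_{\rm P}^B(\alpha)\ge d_--1$ for all small $\alpha$, almost surely. The collection $\mathcal B$ is finite, so this holds for all $B$ at once. \qed

\end{document}
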